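# Limits of the weighted $L_2$-norm test for one-signed mean differences under nonnegative correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Niu, Hong and Bai (2024) compare several high-dimensional mean vectors using a diagonal-plus-rank-one weight that favors differences of one sign. We determine how far this test can be improved for normal populations with equal sample sizes and a common covariance matrix $\Sigma$. Some weight is more efficient than the identity at every one-signed difference if and only if $\Sigma^2$ is not completely positive. No such weight exists when $\Sigma$ has nonnegative entries. For these matrices, and over an explicit range of signal densities, an identity-plus-rank-one weight is rate optimal among all positive semidefinite weights, including those computed from the sample covariance. Tests of any other form can reduce the required sample size by at most a factor of order $r^{1/6}/(\log er)^{1/3}$, where $r=\operatorname{tr}^2\Sigma/\operatorname{tr}\Sigma^2$. This order is attained, in dimension exponential in $r$. A second construction, based on expanders, gains a factor $p^{1/12}/\log^3p$ in dimension $p$.

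## 1. Introduction

In gene-set analysis and similar applications, the means of two populations may differ slightly in many coordinates, with all differences in the same direction. The $L_2$-norm tests of Bai and Saranadasa (1996), Chen and Qin (2010) and Hu et al. (2017) make no use of this common sign. For the hypothesis

$$\mathrm H_0:\ \mu_1=\cdots=\mu_k,$$

Li et al. (2024), following Jiang et al. (2024), estimate $\sum_{i<l}(\mu_i-\mu_l)^\top W(\mu_i-\mu_l)$ with $W=B+\alpha\alpha^\top$, where $B$ is diagonal and $\alpha$ has equal entries. Under conditions on the weight and the covariance, they show that the limiting relative efficiency against the unweighted test is at least one. The gain is large for sufficiently dense differences of one sign.

This raises two questions. Could another weight gain on *every* one-signed difference? Could a test that is not a weighted $L_2$-norm gain more? We study both when the variables are nonnegatively correlated, as they are in all the simulations of Li et al. (2024).

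Without a sign restriction, the detection threshold for $n\|\mu_1-\mu_2\|^2$ has order $(\operatorname{tr}\Sigma^2)^{1/2}$; see Baraud (2002) and Blanchard and Fermanian (2021). Wei et al. (2019) showed that the nonnegative orthant has the same rate when $\Sigma=I_p$. That result transfers to well-conditioned matrices, but not to arbitrary ones. Kotekal and Gao (2023) obtained sparse detection rates for equicorrelation and related models, and left general covariance matrices open. Abdalla et al. (2026) gave a second-moment lower bound for any set of directions, in terms of a functional that must be evaluated for each set. Wang (2026) derived finite-sample benchmarks for tests with rank-one weights in common-shape and diagonal models. We know of no earlier bound on the value of sign information over all nonnegative covariance matrices.

In this paper, we answer both questions for normal populations with equal sample sizes and a common covariance matrix. Under nonnegative correlation, no weight gains on all one-signed differences. Other tests can gain, and the largest possible gain is the sixth root of the effective dimension, up to a logarithmic factor that we also determine. Two things limit the gain: the leading eigenvector of $\Sigma$ is nonnegative, and so is every nonnegative combination of its columns. Our examples show that these can be essentially the only obstacles.

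We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\mathbf 1$ for a vector of ones and $e_j$ for a coordinate vector. The sign $\geq$ between vectors or matrices is entrywise, while $\succeq$ is the semidefinite order. Total variation distance is denoted by TV. The positive constants $c,C$, and those implied by $\asymp$, depend only on $k$ and the level $\vartheta$.

Section 2 states the results, Section 3 applies them to particular covariance matrices and weights, and Section 4 discusses what remains open. Proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. Model and detection thresholds

Fix $k\ge2$ and $\vartheta\in(0,1/4]$. We observe independent vectors

$$x_{ij}\sim \mathrm N_p(\mu_i,\Sigma),\qquad i=1,\dots,k,\quad j=1,\dots,n,$$

where $n\ge2$ and $\Sigma\neq0$ may be singular. This is a submodel of the model of Li et al. (2024), so our lower bounds also apply to theirs. Put

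$$F=(\operatorname{tr}\Sigma^2)^{1/2},\quad \lambda=\|\Sigma\|,\quad V=\mathbf 1^\top\Sigma\mathbf 1,\quad r=\frac{\operatorname{tr}^2\Sigma}{F^2},\quad \Lambda=\frac{\lambda\operatorname{tr}\Sigma}{F^2},$$

and $\|W\|_\Sigma=\{\operatorname{tr}(W\Sigma)^2\}^{1/2}$. Note that $1\le r\le\operatorname{rank}\Sigma$ and $\Lambda\ge1$.

For $1\le s\le p$, the nonnegative signals of density at least $s$ are

$$\Theta_s=\{\theta\ge0,\ \theta\ne0:\ \|\theta\|_1^2\ge s\|\theta\|^2\}.$$

Thus $\Theta_1$ is the whole orthant without the origin. The weakly dense signal of Li et al. (2024), with $p^\delta$ equal positive entries, belongs to $\Theta_{p^\delta}$. The alternative $\mathrm H_1(s,\rho)$ says that, for some $i\ne l$, the vector $\theta=\sqrt n(\mu_i-\mu_l)$ lies in $\Theta_s$ and $\|\theta\|^2\ge\rho$.

A *weighted test* rejects when

$$Q(W)=n\sum_{i<l}(\bar x_i-\bar x_l)^\top W(\bar x_i-\bar x_l)\ \ge\ t.$$

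Here $W\succeq0$ and $t$ may be any measurable functions of the residuals $x_{ij}-\bar x_i$ and of independent randomization. The studentized test of Li et al. (2024) has this form, because its bias correction and variance estimator depend only on the residuals. So do the version with random $\alpha$ that they suggest for future work, and Hotelling-type tests with a diagonal, ridge or randomly projected sample covariance.

Let $\rho_{\rm all}(\Sigma,s)$ be the infimum of those $\rho$ for which some test has level at most $\vartheta$ and power at least $1-\vartheta$ throughout $\mathrm H_1(s,\rho)$. Define $\rho_{\rm w}(\Sigma,s)$ in the same way for weighted tests. In both definitions the test may depend on $\Sigma$. The residuals then act only as a source of randomization, so neither threshold depends on $n$. The ratio $\rho_{\rm w}/\rho_{\rm all}$ is therefore a ratio of required sample sizes.

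We use two assumptions.

**Assumption P:** All entries of $\Sigma$ are nonnegative.

**Assumption S:** $1\le s\le\max(1,s_*/4)$, where $s_*=V^2/\|\Sigma\mathbf 1\|^2$.

**Remark 2.1.** Under Assumption P we have $V\ge\operatorname{tr}\Sigma\ge F$ and $s_*\ge V/\lambda$. The number $s_*$ is the density of the vector of row sums of $\Sigma$, and it equals $p$ when these sums are equal. The case $s=1$ always satisfies Assumption S.

### 2.2. The best weight

Suppose that one mean differs from all the others by a multiple of $\theta$. The relative efficiency used by Li et al. (2024) is then

$$\operatorname{ARE}(W,\theta)=\frac{\theta^\top W\theta}{\|\theta\|^2}\cdot\frac{F}{\|W\|_\Sigma}.$$

A matrix is *completely positive* if it is a finite sum of matrices $cc^\top$ with $c\ge0$.

**Theorem 2.1.** *For any covariance matrix $\Sigma\neq 0$,*

$$\sup_{W\succ0}\ \inf_{\theta\in\Theta_1}\operatorname{ARE}(W,\theta)=1$$

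*if $\Sigma^2$ is completely positive, and the supremum exceeds one otherwise. In particular, it equals one under Assumption P.*

The next result is nonasymptotic and allows data-dependent weights.

**Theorem 2.2.** *Under Assumptions P and S,*

$$\rho_{\rm w}(\Sigma,s)\asymp\min(F,\ V/s).$$

*The upper bound is attained, for all $s$ simultaneously, by $W_*=I_p+(F/V)\mathbf 1\mathbf 1^\top$ with a critical value depending on $\Sigma$.*

Thus the form of weight chosen by Li et al. (2024) is the right one. Up to a constant factor, nothing is gained from unequal diagonal entries, higher rank, randomization or an estimate of $\Sigma^{-1}$.

### 2.3. A lower bound for all tests

Define

$$\psi=\max\left\{\lambda,\ F\sqrt{\frac{\log(e\Lambda)}{\Lambda}}\right\}\le F .$$

**Theorem 2.3.** *Under Assumptions P and S,*

$$\rho_{\rm all}(\Sigma,s)\ge c\min(\psi,\ V/s).$$

*Consequently,*

$$1\le\frac{\rho_{\rm w}(\Sigma,s)}{\rho_{\rm all}(\Sigma,s)}\le C\,\frac{r^{1/6}}{\{\log(er)\}^{1/3}} .$$

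In particular, $W_*$ is rate optimal among all tests if $\Lambda$ is bounded, if $F/\lambda$ is bounded, or if $s\ge V/\psi$.

### 2.4. Sharpness of the bound

In view of the identity case, one might expect the ratio in Theorem 2.3 to be bounded. In fact the stated order is exact.

**Theorem 2.4.** *For every sufficiently large integer $d$, there is a positive definite correlation matrix $\Sigma$ with positive entries, of dimension $p=(d+1)2^d$ and with $r\le d+2$, such that*

$$\rho_{\rm w}(\Sigma,1)\ge cF,\qquad \rho_{\rm all}(\Sigma,1)\le CF\,\frac{(\log d)^{1/3}}{d^{1/6}}.$$

*If $n\ge1+\log d$, the second bound is achieved by a test whose level is at most $\vartheta$ under every common covariance matrix.*

Combining the last two theorems gives the main conclusion.

**Corollary 2.1.** *For $R\ge2$, with the supremum over all dimensions and all $\Sigma$ satisfying Assumption P and $r\le R$,*

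$$\sup_\Sigma\frac{\rho_{\rm w}(\Sigma,1)}{\rho_{\rm all}(\Sigma,1)}\asymp\frac{R^{1/6}}{(\log R)^{1/3}}.$$

The matrix in Theorem 2.4 is very large compared with its effective dimension. The next result shows that the gain can also be polynomial in $p$, and that it persists for weakly dense signals.

**Theorem 2.5.** *Let $K$ be a sufficiently large even integer and $p=K^{12}+K^{11}$. There is a $p\times p$ positive definite correlation matrix $\Sigma$ with positive entries such that, for every $1\le s\le p^{2/3}$,*

$$\rho_{\rm w}(\Sigma,s)\ge c\,p^{1/2},\qquad \rho_{\rm all}(\Sigma,s)\le C\,p^{5/12}\log^3p.$$

*If $n\ge1+\log p$, the second bound is achieved by a test whose level is at most $\vartheta$ under every common covariance matrix.*

**Remark 2.2.** Both families satisfy $\lambda=o(F)$, because $\rho_{\rm all}(\Sigma,1)\ge c\lambda$. Hence $\operatorname{tr}\Sigma^4=o(\operatorname{tr}^2\Sigma^2)$, which is Assumption C of Li et al. (2024) for $W=I_p$. The improved tests are combinations of $t$-tests on fixed contrasts, chosen for the matrix in question.

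## 3. Examples

**Correlation matrices of bounded norm.** For a correlation matrix, $F^2\ge p=\operatorname{tr}\Sigma$, so $\Lambda\le\lambda$. Suppose that the entries are nonnegative and $\lambda\le\lambda_0$. Then $s_*\ge p/\lambda_0$. For $1\le s\le p/(4\lambda_0)$, both thresholds have order $\min(\sqrt p,p/s)$, with constants depending also on $\lambda_0$. This covers $\Sigma=(0.5^{|i-j|})$, the common covariance matrix in the simulations of Li et al. (2024). There, no test improves on the rate of $W_*$.

**The size of the rank-one term.** Take $\Sigma=I_p$. Then $W_*=I_p+p^{-1/2}\mathbf 1\mathbf 1^\top$, whereas Li et al. (2024) use a coefficient of order at most $p^{-3/4}$. For $W=I_p+p^{-3/4}\mathbf 1\mathbf 1^\top$ and a signal with $s$ equal nonzero entries,

$$\frac{\theta^\top W\theta}{\|W\|_\Sigma}\asymp\frac{\|\theta\|^2(1+sp^{-3/4})}{\sqrt p}.$$

By the argument in Appendix A.2, the power exceeds the size by at most $o(1)$ when this ratio tends to zero. The smaller coefficient therefore costs a factor $p^{1/4}$ when $s\ge p^{3/4}$. The choice $s=p$, $\|\theta\|^2=p^{1/8}$ also shows that the condition $\|\theta\|^2\gg p/s$ in their Corollary 2.3 does not suffice for consistency. We do not use that corollary.

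The weight $W_*$ itself violates their Assumption C, so it needs a nonnormal critical value. If $\lambda=o(F)$, the coefficient $\varepsilon_pF/V$ with $\varepsilon_p\to0$ restores the assumption. It costs at most a factor of order $1/\varepsilon_p$.

**Negative correlation.** If $\Sigma=(\phi^{|i-j|})$ with $-1<\phi<0$ and $p\geq2$, then $(\Sigma^2)_{12}<0$. By Theorem 2.1, some weight is then more efficient than the identity at every one-signed difference.

## 4. Conclusions and discussions

In the normal model with nonnegative correlations, and in the range of Assumption S, an identity-plus-rank-one weight is the best weight up to a constant factor. The largest further saving available to other tests has order $r^{1/6}/(\log r)^{1/3}$ for large $r$.

Three points remain open. First, when the saving is measured in terms of $p$, we have only placed its worst-case exponent between $1/12$ and $1/6$. Second, our lower bounds use signals with unequal nonzero entries, and the smaller class of equal-valued signals may be easier to detect. Third, our upper bounds assume normality, and the one in Theorem 2.2 also uses $\operatorname{tr}\Sigma$, $F$ and $V$.

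## Appendix A. Proofs of main results

Throughout, $c_j=\Sigma e_j$ denotes the $j$-th column of $\Sigma$. Applying the Cauchy–Schwarz inequality to $\Sigma^{1/2}W\Sigma^{1/2}$ and $\Sigma$ gives

$$\operatorname{tr}(W\Sigma^2)\le\|W\|_\Sigma F. \tag{A.1}$$

### A.1. Proof of Theorem 2.1

The supremum is at least one, since $W=I_p$ is allowed. Suppose that $\Sigma^2=\sum_ja_ja_j^\top$ with $a_j\in\Theta_1$. By (A.1),

$$\min_j\frac{a_j^\top Wa_j}{\|a_j\|^2}\le\frac{\sum_ja_j^\top Wa_j}{\sum_j\|a_j\|^2}=\frac{\operatorname{tr}(W\Sigma^2)}{F^2}\le\frac{\|W\|_\Sigma}{F}.$$

Hence the supremum equals one. Under Assumption P, the nonzero columns $c_j$ give such a decomposition.

The completely positive matrices form a closed convex cone (Berman and Shaked-Monderer, 2003). If $\Sigma^2$ lies outside it, separation gives a symmetric matrix $M$ with $\operatorname{tr}(M\Sigma^2)<0$ and $\theta^\top M\theta\ge0$ for all $\theta\ge0$. For small $t>0$, the matrix $W=I_p+tM$ is positive definite and

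$$\|W\|_\Sigma^2=F^2+2t\operatorname{tr}(M\Sigma^2)+O(t^2)<F^2.$$

Since $\theta^\top W\theta\ge\|\theta\|^2$ on $\Theta_1$, the supremum exceeds one. ∎

### A.2. Proof of Theorem 2.2

Let $w=\Sigma^{1/2}\mathbf 1/\sqrt V$, which is a unit vector, and put $z=\Sigma^{1/2}w=\Sigma\mathbf 1/\sqrt V$.

**Lemma A1.** *Under Assumptions P and S, if $y\ge0$ and $\|y\|^2\le V/(4s)$, then $y+z\in\Theta_s$ and $\|y+z\|\ge\|y\|$.*

**Proof.** We have $z\ge0$ and $\|z\|_1=\sqrt V>0$. This proves the last claim and the case $s=1$. If $s>1$, then $\|z\|^2=V/s_*\le V/(4s)$. Therefore $s\|y+z\|^2\le V\le\|y+z\|_1^2$. ∎

Fix $W\succeq0$ and let $A=\Sigma^{1/2}W\Sigma^{1/2}$. An orthogonal transformation of the $k$ sample means gives

$$Q(W)/k=\sum_{a=1}^{k-1}(m_a+\Sigma^{1/2}Z_a)^\top W(m_a+\Sigma^{1/2}Z_a)=Q_0+L+\Delta .$$

Here the $Z_a$ are independent standard normal vectors, the $m_a$ are contrasts of the $\sqrt n\mu_i$, and

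$$Q_0=\sum_aZ_a^\top AZ_a,\qquad L=2\sum_am_a^\top W\Sigma^{1/2}Z_a,\qquad \Delta=\frac nk\sum_{i<l}(\mu_i-\mu_l)^\top W(\mu_i-\mu_l).$$

Because $W\Sigma W\preceq\|W\|_\Sigma W$, we have

$$\operatorname{Var}Q_0=2(k-1)\|W\|_\Sigma^2,\qquad \mathbb EL=0,\qquad \operatorname{Var}L\le4\|W\|_\Sigma\Delta. \tag{A.2}$$

*Upper bound.* Take $W=W_*/F=I_p/F+\mathbf 1\mathbf 1^\top/V$. The triangle inequality gives $\|W\|_\Sigma\le2$. Under $\mathrm H_1(s,\rho)$,

$$\Delta\ge\frac\rho k\left(\frac1F+\frac sV\right).$$

Reject when $Q(W)/k\ge\mathbb EQ_0+\{8(k-1)/\vartheta\}^{1/2}$. By (A.2) and Chebyshev's inequality, the level is at most $\vartheta$, and the power is at least $1-\vartheta$ once $\Delta\ge C$. This holds if $\rho\ge C\min(F,V/s)$.

*Lower bound.* Let $\tau=\min\{F,V/(4s)\}$. Draw an index $J$ with $\mathrm P(J=j)=\|c_j\|^2/F^2$, and for $0<\varepsilon<1$ set

$$y=\sqrt\tau\,c_J/\|c_J\|,\qquad\theta=\varepsilon(y+z),\qquad\mu_1=\theta/\sqrt n,\qquad\mu_2=\cdots=\mu_k=0.$$

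By Lemma A1, these means always belong to $\mathrm H_1(s,\varepsilon^2\tau)$.

Consider any weighted test, and condition on the residuals and the randomization. These are independent of the sample means, and their law does not depend on $\theta$. The pair $(W,t)$ is now fixed. By (A.1),

$$\mathbb E\,y^\top Wy=\frac{\tau\operatorname{tr}(W\Sigma^2)}{F^2}\le\|W\|_\Sigma,\qquad z^\top Wz=w^\top Aw\le\|W\|_\Sigma.$$

It follows that $\mathbb E\Delta\le4\varepsilon^2\|W\|_\Sigma$.

If $\|W\|_\Sigma=0$, then $L=\Delta=0$ and the conditional power equals the conditional size. Otherwise, rescale $(W,t)$ so that $\|W\|_\Sigma=1$. Then (A.2) gives $\mathbb E|L+\Delta|\le8\varepsilon$.

The inequality of Carbery and Wright (2001) states that a nonzero quadratic polynomial $q$ in standard normal variables satisfies $\mathrm P(|q|\le\eta)\le C\eta^{1/2}(\mathbb Eq^2)^{-1/4}$. Applying it to $q=Q_0-t/k$, we obtain

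$$\mathrm P(Q_0+L+\Delta\ge t/k)-\mathrm P(Q_0\ge t/k)\le C\sqrt\eta+8\varepsilon/\eta .$$

Take $\eta=\varepsilon^{2/3}$ and remove the conditioning. A weighted test of level $\vartheta$ then has average power at most $\vartheta+C\varepsilon^{1/3}$. This is less than $1-\vartheta$ for a small constant $\varepsilon$, so $\rho_{\rm w}\ge\varepsilon^2\tau$. ∎

### A.3. Proof of Theorem 2.3

We use the truncated second-moment method (Ingster and Suslina, 2003). The signal will be a Poisson sum of columns of $\Sigma$. These columns need not be orthogonal, and the next lemma handles their interaction.

**Lemma A2.** *Let $a_1,\dots,a_p$ be vectors with $g_{ij}=a_i^\top a_j\ge0$. Let $N_j$ be independent Poisson variables with means $\omega_j$, let $\xi=\sum_jN_ja_j$, and let $Z$ be an independent standard normal vector. If*

$$\delta=\sum_{i,j}\omega_i\omega_j(e^{g_{ij}}-1)\le1,$$

*then the laws of $\xi+Z$ and $Z$ are within total variation distance $3\delta^{1/4}$.*

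**Proof.** We may assume that $\delta>0$. Put $m_j=\sum_i\omega_i(e^{g_{ij}}-1)\ge0$ and $\mathcal J=\{j:m_j\le1\}$. Since $\sum_j\omega_jm_j=\delta$, we have $\sum_{j\notin\mathcal J}\omega_j\le\delta$. The variable

$$\Psi=\sum_{j\in\mathcal J}\omega_j(e^{a_j^\top\xi}-1)$$

is nonnegative, and $\mathbb E\Psi=\sum_{j\in\mathcal J}\omega_j(e^{m_j}-1)\le2\delta$.

Let $G$ be the event that $\Psi\le\sqrt\delta$ and $N_j=0$ for all $j\notin\mathcal J$. Then $\mathrm P(G^c)\le3\sqrt\delta$. Define $\ell(x)=\mathbb E[1_G\exp(x^\top\xi-\|\xi\|^2/2)]$. With primes denoting independent copies,

$$\mathbb E\ell(Z)^2=\mathbb E\big[1_G1_{G'}e^{\xi^\top\xi'}\big]\le\mathbb E\Big[1_G\exp\Big(\sum_{j\in\mathcal J}N_j'a_j^\top\xi\Big)\Big]=\mathbb E[1_Ge^\Psi]\le e^{\sqrt\delta}.$$

Since $\mathbb E\ell(Z)=\mathrm P(G)$, this gives $\mathbb E\{\ell(Z)-1\}^2\le8\sqrt\delta$. The total variation distance is at most $\tfrac12\{\mathbb E|\ell(Z)-1|+\mathrm P(G^c)\}\le3\delta^{1/4}$. ∎

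Again take $\mu_1=\theta/\sqrt n$ and all other means zero. Only $\sqrt n\bar x_1\sim\mathrm N(\theta,\Sigma)$ carries information about $\theta$. To prove $\rho_{\rm all}\ge\rho$, it suffices to find a random vector $\zeta$ such that $\theta=\Sigma^{1/2}\zeta$ satisfies

$$\mathrm P(\theta\in\Theta_s,\ \|\theta\|^2\ge\rho)\ge0.9,\qquad\mathrm{TV}(\zeta+Z,Z)\le1/4. \tag{A.3}$$

Indeed, a successful test would give $0.9(1-\vartheta)\le\vartheta+1/4$, which is false.

*Step 1: the leading eigenvector.* By the Perron–Frobenius theorem, there is a unit vector $v\ge0$ with $\Sigma v=\lambda v$. Let $\tau_0=\min\{\lambda,V/(4s)\}$ and $\zeta=(\sqrt{\tau_0/\lambda}\,v+w)/8$. Then $\|\zeta\|\le1/4$ and $\theta=(\sqrt{\tau_0}\,v+z)/8$. Lemma A1 and (A.3) give

$$\rho_{\rm all}\ge\tau_0/64. \tag{A.4}$$

*Step 2: a Poisson sum of columns.* Put $\tau=\varepsilon\min(\psi,V/s)$, where $\varepsilon$ is a small absolute constant. If $\tau\le100\lambda$, then (A.4) proves the first assertion. Suppose therefore that $\tau>100\lambda$. In this case $\psi^2=F^2\log(e\Lambda)/\Lambda$.

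Ignore indices with $\Sigma_{jj}=0$, whose columns vanish. For the others, let

$$\sigma_j^2=\Sigma_{jj},\qquad\kappa_j=\frac{\|c_j\|^2}{\sigma_j^2},\qquad b^2=\tfrac12\log(e\Lambda),\qquad b_j^2=\min(b^2,\lambda/\kappa_j).$$

Note that $\sum_j\sigma_j^2\kappa_j=F^2$. We apply Lemma A2 with

$$a_j=\frac{b_j}{\sigma_j}\Sigma^{1/2}e_j,\qquad\omega_j=\frac{\tau\sigma_j^2}{F^2b_j^2}.$$

Assumption P gives $0\le g_{ij}=b_ib_j\Sigma_{ij}/(\sigma_i\sigma_j)\le b^2$. Using $b_j^{-2}\le b^{-2}+\kappa_j/\lambda$, we find

$$\sum_{i,j}\omega_i\omega_jg_{ij}\le\frac{\tau^2\lambda}{F^4}\sum_j\frac{\sigma_j^2}{b_j^2}\le\frac{\tau^2}{F^2}\Big(\frac\Lambda{b^2}+1\Big),\qquad\sum_{i,j}\omega_i\omega_jg_{ij}^2=\frac{\tau^2}{F^2}.$$

Now $e^g-1\le g+g^2e^{b^2}/2$ on $[0,b^2]$, and $1\le e^{b^2}\le e^{2b^2}/b^2=e\Lambda/b^2$. Therefore

$$\delta\le\frac{6\tau^2\Lambda}{F^2b^2}=\frac{12\tau^2}{\psi^2}\le12\varepsilon^2 .$$

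Let $y=\Sigma^{1/2}\xi=\sum_jN_jb_jc_j/\sigma_j$. The columns are nonnegative, so $y\ge0$ and

$$\|y\|^2\ge Y:=\sum_jN_jb_j^2\kappa_j .$$

We have $\mathbb EY=\tau$. Since $b_j^2\kappa_j\le\lambda$, we also have $\operatorname{Var}Y\le\lambda\tau$. Moreover,

$$\mathbb E\|y\|^2=\tau+\|\mathbb Ey\|^2\le\tau+\lambda\|\mathbb E\xi\|^2\le\tau+\lambda\delta\le2\tau .$$

The Chebyshev and Markov inequalities show that $\tau/2\le\|y\|^2\le50\tau$ with probability at least $0.92$.

Put $\beta=\sqrt{200\varepsilon}$ and $\zeta=\xi+\beta w$, so that $\theta=y+\beta z$. On the event just described, $\|y/\beta\|^2\le V/(4s)$. Lemma A1 then gives $\theta\in\Theta_s$ and $\|\theta\|^2\ge\tau/2$. Also,

$$\mathrm{TV}(\zeta+Z,Z)\le3\delta^{1/4}+\beta\le1/4$$

for small $\varepsilon$. Thus (A.3) holds with $\rho=\tau/2$, and the first assertion follows.

*Step 3: the ratio.* By Theorem 2.2 and the identity $F/\lambda=\sqrt r/\Lambda$,

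$$\frac{\rho_{\rm w}}{\rho_{\rm all}}\le\frac{CF}\psi=C\min\left\{\frac{\sqrt r}\Lambda,\ \sqrt{\frac\Lambda{\log(e\Lambda)}}\right\}.$$

Let $\Lambda_0=\{r\log(er)\}^{1/3}$. If $\Lambda\ge\Lambda_0$, the first term gives the required bound. If $\Lambda\le\Lambda_0$, the second does, because $x/\log(ex)$ increases on $[1,\infty)$ and $\log(e\Lambda_0)\ge\frac13\log(er)$. ∎

### A.4. Proof of Theorem 2.4

Both constructions start from unit vectors $u_1,\dots,u_p$ that span $\mathbb R^q$ and have nonnegative inner products. Let $U$ have rows $u_j^\top$, and put $\Sigma_0=UU^\top$. For small $\varepsilon>0$, the matrix

$$\Sigma=(1-2\varepsilon)\Sigma_0+\varepsilon I_p+\varepsilon\mathbf 1\mathbf 1^\top \tag{A.5}$$

is a positive definite correlation matrix with positive entries. The following lemma reduces the upper bounds to a deterministic inequality.

**Lemma A3.** *There is a constant $C_0=C_0(k,\vartheta)$ with the following property. Let $f_0,\dots,f_m\in\mathbb R^q$ be unit vectors, where $m\ge2$, and let $\rho>0$. Suppose that the conditions*

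$$U\xi\ge0,\qquad|f_0^\top\xi|\le C_0,\qquad\max_{1\le j\le m}|f_j^\top\xi|\le C_0\sqrt{\log m} \tag{A.6}$$

*imply $\|U\xi\|^2<\rho$. If $n\ge1+\log m$, there is a test with level at most $\vartheta$ under every common covariance matrix. Its power on $\mathrm H_1(1,\rho)$ is at least $1-\vartheta$ for all covariance matrices in a neighborhood of $\Sigma_0$.*

**Proof.** Choose $h_j\in\mathbb R^p$ with $U^\top h_j=f_j$. We use three groups of contrasts: $\{h_0\}$, $\{h_1,\dots,h_m\}$, and a basis of $\ker U^\top$. Let $\widehat\Sigma$ be the pooled sample covariance, with $\nu=k(n-1)$ degrees of freedom. Reject if, for some contrast $h$ and some $i<l$,

$$\sqrt n\,|h^\top(\bar x_i-\bar x_l)|>t_h(2h^\top\widehat\Sigma h)^{1/2}.$$

Under $\mathrm H_0$, each such event has probability at most

$$2\,\mathbb E\exp\{-t_h^2\chi_\nu^2/(2\nu)\}=2(1+t_h^2/\nu)^{-\nu/2}.$$

Allocate probability $\vartheta/3$ to each group. Since $\nu\ge\log m$, the union bound permits $t_{h_0}\le C$ and $t_{h_j}\le C\sqrt{\log m}$. The critical values in the third group need only be finite.

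By the Chebyshev and Markov inequalities, the power is at least $1-\vartheta$ whenever some contrast satisfies

$$|h^\top\theta|>2\vartheta^{-1/2}(1+t_h)(h^\top\Sigma h)^{1/2}. \tag{A.7}$$

Take $\Sigma=\Sigma_0$ and $\theta\ge0$ with $\|\theta\|^2=\rho$. If $\theta$ is outside the range of $U$, a contrast in the third group satisfies (A.7), since its right side is zero. If $\theta=U\xi$, then $h_j^\top\theta=f_j^\top\xi$ and $h_j^\top\Sigma_0h_j=1$. One of the two bounds in (A.6) must fail, and this gives (A.7) when $C_0$ is large enough.

These vectors $\theta$ form a compact set and (A.7) is strict. The conclusion therefore persists for all $\Sigma$ near $\Sigma_0$. It extends to $\|\theta\|^2\ge\rho$ by scaling. ∎

To prove Theorem 2.4, use the basis $e_0,e_1,\dots,e_d$ of $\mathbb R^{d+1}$, and put $a=d^{-1/3}(\log d)^{1/6}$. Normalize the following vectors to unit length:

- $e_x+ae_0$ for $x=1,\dots,d$, each repeated $2^d$ times;
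- $e_0-a\sum_{x\in T}e_x$ for each $T\subseteq\{1,\dots,d\}$.

They span $\mathbb R^{d+1}$. Two vectors of the same kind have a positive inner product. For vectors of different kinds, the inner product before normalization is $a-a1\{x\in T\}\ge0$. The matrix $\Sigma_0$ has rank $d+1$ and contains $d$ disjoint blocks of ones of order $2^d$. For small $\varepsilon$ in (A.5), we therefore have $r\le d+2$ and $F\ge2^{d-1}\sqrt d$.

Apply Lemma A3 with $f_j=e_j$ and $m=d$. Taking $T=\{x:\xi_x>0\}$ shows that $U\xi\ge0$ implies

$$\xi_x\ge-a\xi_0\quad(1\le x\le d),\qquad a\sum_{x=1}^d(\xi_x)_+\le\xi_0.$$

Under (A.6), the positive and negative coordinates together contribute

$$\sum_{x=1}^d\xi_x^2\le\frac{C_0^2\sqrt{\log d}}a+C_0^2da^2=2C_0^2(d\log d)^{1/3}.$$

Hence

$$\|U\xi\|^2\le2^d\Big\{\sum_{x=1}^d(\xi_x+a\xi_0)^2+\|\xi\|^2\Big\}\le C\,2^d(d\log d)^{1/3}.$$

Lemma A3 gives the bound on $\rho_{\rm all}$, and Theorem 2.2 gives $\rho_{\rm w}(\Sigma,1)\ge cF$. ∎

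Corollary 2.1 follows from Theorems 2.3 and 2.4, with $d=\lfloor R\rfloor-2$ for large $R$. For bounded $R$, the ratio lies between $1$ and $C$.

### A.5. Proof of Theorem 2.5

The preceding construction needs $2^d$ coordinates to control the positive part of $\xi$. We now obtain similar control from an expander with fewer than $d$ blocks.

*The partitions.* Let $d=K^{12}$ and $D=\lceil2\log d\rceil+2$, with $K$ so large that $K\ge2D$. Take $K$ partitions of $\{1,\dots,d\}$ into blocks of size $K^2$. Blocks from different partitions are counted separately. There are then $K^{11}$ blocks, and each point lies in $K$ of them.

Let $\mathcal N(S)$ be the collection of blocks that meet a set $S$. Let $P_i$ be the orthogonal projection that averages over the blocks of the $i$-th partition, and put

$$P=\sum_{i=1}^KP_i=K^{-2}\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^\top,$$

where $\mathbf 1_\ell$ is the indicator of the block $\ell$.

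**Lemma A4.** *For large $K$, the partitions can be chosen so that*

$$|\mathcal N(S)|\ge(K-D)|S|\quad\text{whenever }|S|\le K^9, \tag{A.8}$$

$$\|P-K\mathbf 1\mathbf 1^\top/d\|\le13. \tag{A.9}$$

**Proof.** Choose the partitions independently and uniformly. Fix $S$ with $|S|=j\le K^9$, and reveal the blocks of its points one at a time in each partition. Each of these $Kj$ steps repeats a block with conditional probability at most $jK^2/d\le1/K$. The number of repetitions is $X=Kj-|\mathcal N(S)|$, so

$$\mathbb Ee^X\le\{1+(e-1)/K\}^{Kj}\le e^{2j}.$$

Hence $\mathrm P(X>Dj)\le d^{-2j}$. A union bound shows that (A.8) fails with probability at most $1/(d-1)$.

For (A.9), we use the matrix Chernoff bound of Tropp (2012, Theorem 1.1). If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq I_d$ and $\|\sum_i\mathbb EX_i\|\le\mu\le t$, then

$$\mathrm P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le d(e\mu/t)^t .$$

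Take $X_i=P_i-\mathbf 1\mathbf 1^\top/d$. By symmetry,

$$\mathbb EX_i=\frac{d/K^2-1}{d-1}\,(I_d-\mathbf 1\mathbf 1^\top/d)\preceq K^{-2}I_d.$$

With $\mu=1/K$ and $t=13$, the failure probability is at most $1/K$. ∎

The next lemma uses a closure argument familiar from proof complexity (Alekhnovich et al., 2004).

**Lemma A5.** *If $|S|\le K^9/2$, each $x\in S$ can be assigned a family $\mathcal L_x$ of $K-D$ blocks containing $x$, with two properties. The families are disjoint, and every point $y$ lies in at most $2D$ blocks of $\bigcup_{x\in S\setminus\{y\}}\mathcal L_x$.*

**Proof.** Assume that $S$ is nonempty, and start with $T=S$. While some $y\notin T$ lies in more than $2D$ blocks of $\mathcal N(T)$, add it to $T$. Each addition increases the nonnegative quantity $K|T|-|\mathcal N(T)|$ by more than $2D$. After $|S|$ additions, this quantity would exceed $D|T|$, contrary to (A.8). The process therefore stops with $|T|<2|S|\le K^9$.

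By (A.8) and Hall's theorem, there are disjoint families $\mathcal L_x$, $x\in T$, each consisting of $K-D$ blocks containing $x$. A point $y\in T$ lies in only $D$ blocks outside $\mathcal L_y$. A point $y\notin T$ lies in at most $2D$ blocks of $\mathcal N(T)$. ∎

*The covariance matrix.* Let $M=2P-I_d$. As the vectors $u_j$, take $Me_x/\|Me_x\|$ for all points $x$ and $\mathbf 1_\ell/K$ for all blocks $\ell$. There are $p=K^{12}+K^{11}$ of them.

Each $P_i$ is idempotent and has nonnegative entries. Thus $P\mathbf 1_\ell\ge\mathbf 1_\ell$ and $P^2\ge P$ entrywise, which gives

$$M\mathbf 1_\ell\ge0,\qquad M^2=4P^2-4P+I_d\ge I_d.$$

All inner products of the $u_j$ are therefore nonnegative, and $\|Me_x\|\ge1$. The vectors span $\mathbb R^d$, because vanishing block sums imply $M\xi=-\xi$.

We have $P\mathbf 1=K\mathbf 1$ and $U^\top U\preceq M^2+P$. By (A.9), the eigenvalues of $M$ on $\mathbf 1^\perp$ lie in $[-1,25]$. Consequently,

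$$\|U\xi\|^2\le638\|\xi\|^2+4K^2(\mathbf 1^\top\xi)^2/d, \tag{A.10}$$

and $\|Me_x\|\le26$. It follows that $\|\Sigma_0\|\le CK^2$ and

$$\mathbf 1^\top\Sigma_0\mathbf 1=\Big\|\sum_ju_j\Big\|^2\ge\frac1d\Big(\sum_j\mathbf 1^\top u_j\Big)^2\ge\frac{d(2K-1)^2}{26^2}.$$

For small $\varepsilon$ in (A.5), we obtain $V\ge cK^{14}$ and $s_*\ge V/\lambda\ge cK^{12}$. Also $F\ge\sqrt p$, since $\Sigma$ is a correlation matrix. Every $s\le p^{2/3}\le2K^8$ then satisfies Assumption S and $V/s\ge cK^6$. Theorem 2.2 gives $\rho_{\rm w}(\Sigma,s)\ge c\sqrt p$.

*The test.* Apply Lemma A3 with $f_0=\mathbf 1/\sqrt d$, and let $f_1,\dots,f_p$ be the vectors $e_x$ and $\mathbf 1_\ell/K$. Suppose that $\xi$ satisfies (A.6). Write

$$\Xi=\mathbf 1^\top\xi,\qquad\eta_\ell=\mathbf 1_\ell^\top\xi,\qquad L=C_0\sqrt{\log p}\le CD.$$

The conditions in (A.6) become

$$0\le\Xi\le C_0K^6,\qquad|\xi_x|\le L,\qquad0\le\eta_\ell\le KL,\qquad\xi_x\le\frac2{K^2}\sum_{\ell\ni x}\eta_\ell. \tag{A.11}$$

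Note that $\sum_\ell\eta_\ell=K\Xi$. The last inequality in (A.11) gives $\sum_x(\xi_x)_+\le2K\Xi$. Since $\Xi\ge0$, it follows that

$$\|\xi\|_1\le4K\Xi. \tag{A.12}$$

We bound $\|\xi\|^2$ in four steps, writing $\xi_S$ for the restriction of $\xi$ to $S$.

*Step 1: small sets.* This step is a version of the $\ell_1$ estimate for expanders of Berinde et al. (2008). Let $|S|\le K^9/2$, and take the families from Lemma A5. For $x\in S$ and $\ell\in\mathcal L_x$,

$$|\xi_x|\le\eta_\ell+\sum_{y\in\ell\setminus\{x\}}|\xi_y|.$$

Summing over these pairs gives $(K-D)\|\xi_S\|_1\le K\Xi+2D\|\xi\|_1$. By (A.12),

$$\|\xi_S\|_1\le18D\,\Xi. \tag{A.13}$$

*Step 2: negative coordinates.* Suppose that $\xi_x<0$ on $S$ and $|S|\le K^6/2$. The union $S'$ of the blocks meeting $S$ has at most $K^3|S|\le K^9/2$ points. Because $\eta_\ell\ge0$, each $x\in S$ and $\ell\in\mathcal L_x$ satisfy

$$|\xi_x|\le\sum_{y\in\ell\setminus\{x\}}|\xi_y|.$$

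Summing gives $(K-D)\|\xi_S\|_1\le2D\|\xi_{S'}\|_1$. Applying (A.13) to $S'$, we get

$$\|\xi_S\|_1\le72D^2\,\Xi/K. \tag{A.14}$$

*Step 3: large positive coordinates.* Put $h=4DL/K$. Suppose that $\xi_x\ge h$ on $S$ and $|S|\le K^9$. By (A.8),

$$\sum_{\ell\in\mathcal N(S)}(|\ell\cap S|-1)=K|S|-|\mathcal N(S)|\le D|S|.$$

Together with (A.11), this yields

$$\|\xi_S\|_1\le\frac2{K^2}\sum_\ell\eta_\ell|\ell\cap S|\le\frac2{K^2}\big(K\Xi+KLD|S|\big)=\frac{2\Xi}K+\frac{h|S|}2.$$

Since $h|S|\le\|\xi_S\|_1$, we conclude that

$$\|\xi_S\|_1\le4\Xi/K. \tag{A.15}$$

*Step 4: the Euclidean norm.* Among the coordinates with $\xi_x<0$ or $\xi_x\ge h$, let $S_1$ contain the $K^6/2$ of largest modulus, or all of them if there are fewer. By (A.14) and (A.15), $\|\xi_{S_1}\|_1\le CD^2K^5$. Every coordinate outside $S_1$ therefore satisfies

$$|\xi_x|\le\max\{h,\ 2\|\xi_{S_1}\|_1/K^6\}\le CD^2/K.$$

Let $S_2$ contain the $K^9/2$ coordinates of largest modulus among all $d$. By (A.13), $\|\xi_{S_2}\|_1\le CDK^6$, so $|\xi_x|\le CD/K^3$ outside $S_2$. Summing over $S_1$, over $S_2\setminus S_1$ and over the remaining coordinates, we find

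$$\|\xi\|^2\le L\cdot CD^2K^5+\frac{CD^2}K\cdot CDK^6+\frac{CD}{K^3}\cdot4K\Xi\le CD^3K^5.$$

By (A.10), $\|U\xi\|^2\le CD^3K^5+4C_0^2K^2\le Cp^{5/12}\log^3p$. Lemma A3 now bounds $\rho_{\rm all}(\Sigma,1)$, and $\rho_{\rm all}(\Sigma,s)\le\rho_{\rm all}(\Sigma,1)$ for every $s$. This completes the proof. ∎

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Alekhnovich, M., Ben-Sasson, E., Razborov, A. A. and Wigderson, A. (2004). Pseudorandom generators in propositional proof complexity. *SIAM J. Comput.* 34, 67–88.

Bai, Z. D. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proc. 46th Allerton Conference*, 798–805.

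Berman, A. and Shaked-Monderer, N. (2003). *Completely Positive Matrices*. World Scientific.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chen, S. X. and Qin, Y. L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Hu, J., Bai, Z. D., Wang, C. and Wang, W. (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. *Ann. Inst. Statist. Math.* 69, 365–387.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, Y., Wang, X., Wen, C., Jiang, Y. and Zhang, H. (2024). Nonparametric two-sample tests of high dimensional mean vectors via random integration. *J. Amer. Statist. Assoc.* 119, 701–714.

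Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. *Inf. Inference* 12; arXiv:2110.12966.

Li, J., Niu, Z., Hong, S. and Bai, Z. (2024). Test for high-dimensional mean vectors via the weighted $L_2$-norm. arXiv:2401.17143.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 994–1024.
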